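# Identification of Causal Effects in Asymmetric Independence Structures with Zero Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

A coherent conditional probability remains defined when the conditioning event has probability zero, so one may hope to use it in place of the positivity assumption in causal identification. We study this question for finite, logically independent variables and a directed acyclic graph whose hidden vertices have no parents.

When the graph is an I-map under the asymmetric L-separation criterion, we give necessary and sufficient graphical conditions, checkable in polynomial time, for an effect to be determined by the conditional probabilities of the observed events. One condition applies when independence means irrelevance. A weaker one applies when the zero-layers must also respect the graph. For cs-independence the first is sufficient and the second is necessary. For the symmetric models obtained as limits of strictly positive Bayesian networks, we prove that deciding identifiability is NP-hard, even among effects that are identifiable under positivity.

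**Keywords**

coherent conditional probability, L-separation, I-map, zero-layers, causal effect, identifiability

## 1 Introduction

A directed acyclic graph can be used to store independence statements and to predict the effect of an intervention [10]. When some variables are hidden, the second use raises the problem of *identification*: is the effect determined by the observed variables? For strictly positive distributions there is a complete polynomial-time answer [8, 13, 15]. Without positivity, a treatment value may never occur, and the classic setting then leaves its effect undetermined [2]. Recent work therefore looks for weaker positivity conditions under which the known formulas remain valid [9].

The framework of de Finetti and Dubins [3, 7] offers another route. Conditional probability is primitive there, and is available for every possible conditioning event. Independence, however, is no longer symmetric [4, 17]. Vantaggi introduced L-separation to represent such asymmetric structures [18], and studied the corresponding I-maps in [19]. We ask what this representation allows us to compute. If all conditional probabilities of observed events are known, including those given null events, which effects are determined?

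We treat finite, logically independent variables and hidden vertices without parents. Our results are as follows.

- Suppose independence means irrelevance. Theorem 1 characterizes the identifiable effects and gives a formula without divisions. The answer is the same if we assume only the usual Markov condition, read literally on null events.
- Suppose the zero-layers also respect the graph, under one common numbering. Theorem 2 gives a second exact criterion, and strictly more effects become identifiable.
- Suppose the conditional probability is a limit of strictly positive Bayesian networks, so that all d-separations hold in both directions. Theorem 3 shows that deciding identifiability is NP-hard.

In the first two settings even the back-door and front-door formulas can fail, with errors arbitrarily close to 1. The cs-independence of [17, 19] lies between these two settings. We settle it wherever the two criteria agree, but we do not obtain an exact criterion for it in general.

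Theorem 3 also concerns the classic theory. It says that it is NP-hard to decide whether an identifiable effect is a uniformly continuous function of the observed conditional probabilities. Instability has previously been studied for relative errors [12] and for perturbations of the joint distribution [1]. Hardness of identification was known under additional context-specific independences [16].

We use the factors $Q[\cdot]$ of Tian and Pearl [15], and we adapt the hedges and parity constructions of [13]. Sections 2 and 3 fix the setting. Section 4 states the two criteria and proves their sufficiency, and Section 5 proves their necessity. Section 6 deals with limits.

## 2 Independence under a coherent conditional probability

Let $(X_v)_{v\in N}$ be finitely many logically independent variables, each with finitely many (at least two) values. The symbol $x_I$ denotes both a value of $X_I$ and the event $X_I=x_I$.

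**Definition 1** *A conditional probability is a function $P(E|H)$, defined for all events $E$ and all possible events $H$, such that $P(\cdot|H)$ is a probability, $P(H|H)=1$, and $P(E\wedge E'|H)=P(E|H)P(E'|E\wedge H)$ whenever $E\wedge H$ is possible.*

The atoms of positive probability form zero-layer 0. Those of positive probability given the union of the remaining atoms form zero-layer 1, and so on [3]. A *ranking* $\rho$ of $P$ labels the layers with strictly increasing real numbers, starting from 0 (compare [14]). We let $\rho(E)$ be the least label of an atom of $E$, and put $\rho(E|H)=\rho(E\wedge H)-\rho(H)$. Then $\rho(E|H)\ge0$, with equality iff $P(E|H)>0$.

Let $p_\varepsilon$ be distributions with $p_\varepsilon(x)\sim c(x)\varepsilon^{\kappa(x)}$ and $c(x)>0$ as $\varepsilon\to0$. Then $P(E|H)=\lim p_\varepsilon(E|H)$ is a conditional probability, and $\kappa$ is a ranking of it. Moreover, $P(\cdot|H)$ is proportional to $c$ on the atoms of $H$ with least $\kappa$, and is zero elsewhere.

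For disjoint $I,J,K$, consider the following conditions, each required for all values:

$$P(x_I|x_J,x_K)=P(x_I|x_K),\tag{1}$$
$$P(x_J|x_I,x_K)>0\iff P(x_J|x_K)>0,\tag{2}$$
$$\rho(x_I|x_J,x_K)=\rho(x_I|x_K).\tag{3}$$

Condition (1) is called *irrelevance*. Applying the characterization in [19, Theorem 2] to each triple of values shows that cs-independence of $X_I$ from $X_J$ given $X_K$ amounts to (1) and (2). Condition (3) is a global form of the zero-layer requirement of Coletti and Scozzafava (see [4]). It is symmetric in $I$ and $J$, and hence implies (2).

## 3 Graphical concepts

Let $G$ be a directed acyclic graph on $N$. Every vertex is its own ancestor and descendant. A set is *ancestral* if it contains the parents of its vertices. We fix an ordering $<$ in which parents precede children, and write $R_{<v}$ and $R_{\le v}$ for initial segments of a set $R$.

**Definition 2** [18] *A path $u_1,\dots,u_n$ is blocked by $K$ if, for some $1<i<n$, one of the following holds:*

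1. *$u_i\in K$ and $u_i\to u_{i-1}$;*
2. *$u_{i-1}\to u_i\leftarrow u_{i+1}$ (a collider), and $u_i$ has no descendant in $K$.*

*The set $I$ is L-separated from $J$ by $K$ if every path from $I$ to $J$ is blocked.*

A vertex is L-separated by its parents from any set of its other non-descendants. The next lemma is essentially due to De Bock and de Cooman [6]. We include a proof.

**Lemma 1** *Let $I$ be L-separated from $J$ by $K$, and let $A$ be the set of ancestors of $I\cup J\cup K$. Then $A$ can be partitioned into $F\supseteq I$ and $B\supseteq J$ so that $B$ is ancestral and $pa(F)\cap B\subseteq K$.*

*Proof:* Call a path in $A$ admissible if each step goes to a child, or to a parent outside $K$. Let $F$ be the set reached from $I$ by admissible paths, and let $B=A\setminus F$. Only $J\subseteq B$ needs proof.

If it fails, take an admissible path from $I$ to $J$ with the fewest colliders. Condition 1 cannot block it, so it has a collider $c$ with no descendant in $K$. There is then a directed path $\gamma$ from $c$ to $I\cup J$ that avoids $K$.

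If $\gamma$ ends in $J$, follow the original path to its first vertex on $\gamma$, and continue along $\gamma$. If $\gamma$ ends in $I$, run $\gamma$ backwards to the last vertex of the original path that lies on it, and continue along the original path. In both cases we get an admissible path with fewer colliders. □

We consider five classes of conditional probabilities, with arbitrary finite ranges.

- $\mathcal P_{loc}$: (1) holds for each vertex and its other non-descendants, given its parents. This is the Markov condition, as used for full conditional probabilities in [5].
- $\mathcal P_{irr}$: every L-separation satisfies (1).
- $\mathcal P_{cs}$: every L-separation satisfies (1) and (2). Thus $G$ is an I-map in the sense of [19].
- $\mathcal P_{lay}$: for one ranking $\rho$, every L-separation satisfies (1) and (3).
- $\mathcal P_{lim}$: $P$ is the limit of the conditional probabilities of strictly positive distributions that factorize along $G$.

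We have $\mathcal P_{lay}\subseteq\mathcal P_{cs}\subseteq\mathcal P_{irr}\subseteq\mathcal P_{loc}$. Since L-separation implies d-separation, also $\mathcal P_{lim}\subseteq\mathcal P_{cs}$.

**Lemma 2** *Let $P\in\mathcal P_{loc}$. If $Z$ contains $pa(F)\setminus F$ and no descendant of $F$, then $P(x_F|x_Z)=\prod_{v\in F}P(x_v|x_{pa(v)})$.*

*Proof:* Apply the chain rule along $<$. The conditioning set $Z\cup F_{<v}$ contains $pa(v)$ and consists of non-descendants of $v$. So the factor of $v$ is an average of terms equal to $P(x_v|x_{pa(v)})$. □

### 3.1 Hidden vertices and interventions

Partition $N$ into *observed* vertices $V$ and *hidden* vertices $U$, where hidden vertices have no parents. Let $T$ (treatments) and $Y\ne\emptyset$ (outcomes) be disjoint subsets of $V$. The *effect* of $T$ on $Y$ is

$$P_{x_T}(x_Y)=\sum_{x_{N\setminus(T\cup Y)}}\ \prod_{v\in N\setminus T}P(x_v|x_{pa(v)}).$$

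**Definition 3** *The observed part of $P$ is the family of all $P(E|H)$ with $E,H$ depending only on $X_V$. The effect is identifiable in a class if any two members with the same observed part have the same effect.*

For $R\subseteq V$, let $h(R)$ be its set of hidden parents. A *chain* is a sequence of observed vertices in which consecutive ones have a common hidden parent. The *districts* of $R$ are its components under chains inside $R$. Put

$$Q[R](x)=\sum_{x_U}\ \prod_{u\in U}P(x_u)\prod_{v\in R}P(x_v|x_{pa(v)}).$$

This depends only on the values of $R$ and its observed parents. The following properties are immediate.

- **(Q1)** $Q[R]\ge Q[R']$ if $R\subseteq R'$.
- **(Q2)** $Q[R\cup R']=Q[R]\,Q[R']$ if $R,R'$ are disjoint and have no common hidden parent.
- **(Q3)** $\sum_{x_v}Q[R]=Q[R\setminus\{v\}]$ if $v\in R$ has no child in $R$.

Let $D$ be the set of observed vertices that have a directed path to $Y$ avoiding $T$. By (Q3) and (Q2),

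$$P_{x_T}(x_Y)=\sum_{x_{D\setminus Y}}Q[D]=\sum_{x_{D\setminus Y}}\ \prod_{C\text{ district of }D}Q[C].\tag{4}$$

## 4 Identification criteria

**Definition 4** *Let $R\subseteq V$.*

- *The span $sp(R)$ consists of $R$ and all observed vertices on directed paths from $h(R)$ to $R$.*
- *The closure is $cl(R)=\bigcup_k sp^k(R)$.*
- *The hedge $hd(R)$ is the largest $W$, with $R\subseteq W\subseteq V$, in which every vertex is joined to $R$, inside $W$, both by a directed path and by a chain.*

The hedge exists because the defining property is preserved by unions. It is obtained by repeatedly deleting vertices that violate the property. Hence all three sets are computable in polynomial time.

**Theorem 1** *The following are equivalent:*

*(a) the effect of $T$ on $Y$ is identifiable in $\mathcal P_{loc}$;*

*(b) it is identifiable in $\mathcal P_{irr}$;*

*(c) $cl(C)\cap T=\emptyset$ for every district $C$ of $D$.*

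*When they hold,*

$$P_{x_T}(x_Y)=\sum_{x_{D\setminus Y}}\ \prod_{v\in D}P(x_v|x_{Z_v}),\tag{5}$$

*where, for $v$ in the district $C$, $Z_v$ is the set of observed vertices of $cl(C)\cup pa(cl(C))$ that precede $v$.*

**Theorem 2** *The effect of $T$ on $Y$ is identifiable in $\mathcal P_{lay}$ if and only if $hd(sp(C))\cap T=\emptyset$ for every district $C$ of $D$.*

When either criterion fails, the proof gives more. Two members of the class have the same observed part, while an event concerning $X_Y$ has post-intervention probabilities arbitrarily close to 0 in one and to 1 in the other.

The inclusions between the classes give the following.

**Corollary 1** *For identifiability in $\mathcal P_{cs}$, the criterion of Theorem 1 is sufficient and that of Theorem 2 is necessary.*

**Example 1.** Let $T=\{t\}$ and $Y=\{y\}$, with $u,u'$ hidden.

(a) For $z\leftarrow u\to t\to y\leftarrow z$, the districts $\{z\}$ and $\{y\}$ are their own closures. Formula (5) becomes $\sum_{x_z}P(x_z)P(x_y|x_z,x_t)$.

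(b) For $u\to z\to t\to y\leftarrow u$, the same back-door formula is valid under positivity. But $t\in sp(\{y\})$, so the effect is not identifiable in $\mathcal P_{cs}$, nor even in $\mathcal P_{lay}$. The same holds for the front-door graph $u\to t\to z\to y\leftarrow u$.

(c) Take $c\to m\to y$, $c\leftarrow u\to y$ and $m\leftarrow u'\to z\to t\to y$. The districts are $\{c,y\}$ and $\{m\}$. Their spans $\{c,m,y\}$ and $\{m\}$ are their own hedges, whereas $t\in cl(\{c,y\})$. The effect is identifiable in $\mathcal P_{lay}$ and not in $\mathcal P_{irr}$.

**Observation 1** *Let $C$ be a district of $D$ and $R=sp^k(C)$. Every vertex of $R$ has a directed path to $C$ inside $R$, so $R\cap T=\emptyset$ implies $R\subseteq D$. Moreover, no observed ancestor of $R$ outside $sp(R)$ is a descendant of $sp(R)\cup h(R)$.*

Indeed, every vertex of $sp(R)$ descends from $h(R)$, unless $C$ is a single vertex without hidden parents. In that case the claim follows from acyclicity.

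*Proof of Theorem 1, (c) ⇒ (a):* Let $v$ belong to the district $C$. Put $R=cl(C)\subseteq D$, and let $S$ be the set of observed parents of $R$ outside $R$. By Observation 1, $S$ contains no descendant of $R\cup h(R)$.

For $R'=R_{<v}$ or $R'=R_{\le v}$, apply Lemma 2 to $R'\cup h(R')$ and sum over the hidden values. This gives $P(x_{R'}|x_{S_{<v}})=Q[R']$. Therefore

$$Q[R_{\le v}]=Q[R_{<v}]\,P(x_v|x_{Z_v}).$$

We claim that the same identity holds with $D$ in place of $R$. If $Q[D_{<v}]=0$, both sides vanish by (Q1). Otherwise $Q[R_{<v}]>0$ by (Q1). By (Q2), the ratios $Q[D_{\le v}]/Q[D_{<v}]$ and $Q[R_{\le v}]/Q[R_{<v}]$ then both equal $Q[C_{\le v}]/Q[C_{<v}]$.

Multiplying over $v\in D$ and using (4) gives (5). □

The implication (a) ⇒ (b) is trivial.

*Proof of Theorem 2, sufficiency:* Fix a district $C$. Put $R=sp(C)$ and $W=hd(R)$. Since $W$ avoids $T$, we have $R\subseteq W\subseteq D$. Let $A$ be the set of observed ancestors of $R$, and let $B=A\setminus R$. By Observation 1, $B$ contains no descendant of $R\cup h(C)$.

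*Step 1: if $P(x_R|x_B)>0$, then*

$$Q[C](x)=\prod_{v\in C}P(x_v|x_{R_{<v}},x_B).\tag{6}$$

Put $U'=U\setminus h(C)$. Since $C$ is a district of $D$, no vertex of $R\setminus C$ has a parent in $h(C)$. For an initial segment $R'$ of $R$, apply Lemma 2 with $F=R'\cup h(C)$ and $Z=B\cup U'$. Summing over the hidden values gives

$$P(x_{R'}|x_B)=Q[R'\cap C]\ \sum_{x_{U'}}P(x_{U'}|x_B)\prod_{w\in R'\setminus C}P(x_w|x_{pa(w)}).$$

Hence the factor of $v$ in (6) is $Q[C_{\le v}]/Q[C_{<v}]$, and (6) follows.

*Step 2: if $Q[D](x)>0$, then some $x'$, agreeing with $x$ on $R$ and its observed parents, has $P(x'_R|x'_B)>0$.*

For $E\subseteq V$, put

$$q[E](x)=\min_{x_U}\Big(\sum_{u\in U}\rho(x_u)+\sum_{v\in E}\rho(x_v|x_{pa(v)})\Big).$$

Then $q[E]=0$ iff $Q[E]>0$. The function $q$ increases with $E$. It satisfies (Q2) and (Q3) with products replaced by sums and sums replaced by minima. By (3) and the chain rule, $\rho(x_E)=q[E]$ whenever $E\cup U$ is ancestral. This applies to $A$ and to $B$, so we need $q[A](x')=q[B](x')$.

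Starting from $A$, repeatedly delete one of the following from the current set:

- a vertex outside $R$ that has no child in the current set;
- a district of the current set that is disjoint from $R$.

No vertex of $W$ is ever deleted, and the final set has the defining property of the hedge. So the process ends at $W$. We now undo the deletions one at a time, maintaining

$$q[E](x')=q[E\setminus R](x')\tag{7}$$

for the current set $E$. For $E=W$ and $x'=x$, both sides are zero because $Q[W]\ge Q[D]>0$. Restoring a district adds the same quantity to both sides.

Suppose we restore a vertex $v$, obtaining $E^+=E\cup\{v\}$. As $v$ has no child in $E$, changing $x'_v$ affects neither (7) nor the values of $R$ and its parents. Choose $x'_v$ to minimize $q[E^+]$. Then

$$q[E^+]=q[E]=q[E\setminus R]\le q[E^+\setminus R]\le q[E^+],$$

so (7) holds for $E^+$. At the end $E=A$, which proves Step 2.

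The observed part tells us whether such an $x'$ exists. If some district has none, then $Q[D](x)=0$. Otherwise (6) gives every $Q[C](x)=Q[C](x')$. In both cases $Q[D](x)$ is determined, and so is the effect by (4). □

## 5 Conditional probabilities that hide an effect

In the counterexamples each variable is a pair $X_v=(a_v,b_v)$. The *flags* $a_v$ determine the zero-layer, and the *bits* $b_v$ carry the effect.

**Definition 5** *A flag system assigns to each vertex $v$:*

- *a flag $a_v$, ranging over the binary strings of a fixed positive length;*
- *a rule $\phi_v(a_{pa(v)})$, with values in the same set;*
- *a multiplier $\lambda_v\in\{1,2\}$, which is either constantly 1 or a function of the flag of one hidden proper ancestor of $v$.*

*It also fixes an enumeration $w_1,w_2,\dots$ of $N$. Let $e_v$ be the integer with binary expansion $a_v\oplus\phi_v$. We say that $v$ fails if $e_v\neq0$. The digit of $v$ is $\lambda_ve_v$, and the cost of $a$ is*

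$$\kappa(a)=\sum_i\lambda_{w_i}e_{w_i}\beta^i,$$

*where the integer $\beta$ exceeds every possible digit. The system is plain if all multipliers are constantly 1.*

Costs are thus compared lexicographically, and later vertices have priority. The digits determine the flags, by induction along $<$. So every partial assignment of flags has a unique *cheapest extension*.

Let $g_v(b_v|b_{pa(v)};a)$ be strictly positive probability kernels. We require that $g_v$ depend on $a$ only through $a_{pa(v)}$ and through which descendants of $v$ fail. Let $P$ be the limit of

$$p_\varepsilon(a,b)\propto\varepsilon^{\kappa(a)}\prod_v g_v(b_v|b_{pa(v)};a).$$

Given $x_H$, the flags equal the cheapest extension $a^*$ of $a_H$. The bits have the law $\prod_vg_v(\cdot\,;a^*)$ conditioned on $b_H$.

**Lemma 3** *We have $P\in\mathcal P_{irr}$, and $P\in\mathcal P_{lay}$ if the system is plain. Under $P(\cdot|x_{pa(v)})$, the vertex $v$ does not fail, and $b_v$ follows $g_v$ evaluated with no failing descendant.*

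*Proof:* Take an L-separation, with $A,B,F$ as in Lemma 1, and condition on $x_{B\cup K}$. No vertex outside $A$ fails in $a^*$, because these vertices can follow their rules without changing any digit in $A$. The digits of $B$ are fixed.

For $v\in F$, the number $e_v$ depends only on $a_F$ and $a_K$. The multiplier $\lambda_v$ is either a function of $a_F$ or a positive constant. Such a constant does not affect a lexicographic comparison. Hence $a^*_F$, and the set of failing vertices in $F$, depend only on $a_K$.

The kernels outside $A$ sum to 1, and those of $B$ are constant. So the law of $b_F$ is proportional to $\prod_{v\in F}g_v$, with $b_K$ fixed. Descendants of $F$ lie in $F$ or outside $A$, so this law depends only on $x_K$. Averaging over $x_{B\setminus(J\cup K)}$ gives (1).

In a plain system, the ranking $\kappa$ on $A$ is the sum of a function of $a_B$ and a function of $(a_F,a_K)$. Minimizing over the remaining coordinates gives $\rho(x_I,x_J,x_K)=f(x_I,x_K)+f'(x_J,x_K)$ for some functions $f,f'$. This implies (3).

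For the last statement, by (1) we may condition on all non-descendants of $v$. The cheapest extension then has no failure among the descendants of $v$. □

**Lemma 4** *Let $C$ be a district of $D$. Suppose that a flag system, with one-bit flags on $C$, and an assignment $a_T$ satisfy the following.*

*(A) If the treatments have flags $a_T$ and no other vertex fails, then $\phi_c=1$ for all $c\in C$.*

*(B) In the cheapest extension of any $a_V$, either $\phi_c=0$ for some $c\in C$, or some descendant of $h(C)$ fails.*

*Then, for every $0<\eta<1/2$, two choices of kernels give $P^0$ and $P^1$ with the same observed part and the following property. After an intervention with flags $a_T$, the event $\bigoplus_{y\in Y}b_y=1$ has probability at most $|N|\eta$ under $P^0$ and at least $1-|N|\eta$ under $P^1$.*

*Proof:* Choose $c_0\in C$ and a spanning tree of $C$ whose edges join vertices with a common hidden parent. For each edge, store a fair bit in such a parent and assign it to both ends.

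Each $u\in h(C)$ also stores a noise bit, assigned to one child of $u$ in $C$. This bit is fair if some descendant of $u$ fails. Otherwise it equals 1 with probability $\eta$.

Each $w\in D\setminus Y$ selects one child in $D$. In $P^\theta$, the bit $b_v$ of $v\in D$ is the sum modulo 2 of:

- the bits $b_w$ of the vertices that selected $v$;
- the hidden bits assigned to $v$;
- the number $\theta$, if $v=c_0$;
- a private noise bit, which is fair if $v\in C$ and $\phi_v=0$, and otherwise equals 1 with probability $\eta$.

All other vertices carry an independent fair bit.

Summing over $D$ shows that $\bigoplus_{y\in Y}b_y$ equals $\theta$ plus all the noise bits. By (A) and Lemma 3, after the intervention each noise bit equals 1 with probability $\eta$. This gives the two bounds.

Now fix $x_V$, and let $a^*$ be the cheapest extension of $a_V$. The leading term of $p_\varepsilon(x_V)$ is $\varepsilon^{\kappa(a^*)}$ times the probability of $b_V$ under $a^*$. By (B), some noise bit entering a vertex $c\in C$ is fair under $a^*$. Flip that bit, together with the tree bits between $c$ and $c_0$. This preserves probabilities and $b_V$, and exchanges $\theta=0$ with $\theta=1$. So the leading terms, and hence the observed parts, coincide. □

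It remains to construct flag systems satisfying (A) and (B).

*Proof of Theorem 1, (b) ⇒ (c):* Suppose $cl(C)$ meets $T$. Put $R_k=sp^k(C)$, and let $m\geq1$ be least such that $R_m$ meets $T$. Inside $R_m$, choose a directed path from a treatment $t$ to $R_{m-1}$ that contains no other treatment. Redefine $R_m$ as the union of $R_{m-1}$ and this path, and write $R=R_m$.

The *level* of $v\in R$ is the least $k$ with $v\in R_k$. The level of $u\in h(R_{m-1})$ is the least $k$ with $u\in h(R_k)$. Such a $u$ has a child of its own level. A vertex $v\in R$ of level $k\ge1$ has a hidden ancestor $\ell(v)$ of lower level, and a directed path to $R_{k-1}$ inside $R_k$.

All flags are single bits, with the following rules.

- $\phi_t=0$.
- For $v\in R\setminus\{t\}$, $\phi_v=1$ iff all its parents in $R$, and all its hidden parents of its own level, have flag 1.
- Every other rule is constantly 1.

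Put $\lambda_v=1+a_{\ell(v)}$ on $R\setminus C$, and $\lambda_v=1$ elsewhere. Enumerate first the vertices outside $R$, and then those of $R$ by increasing level. Condition (A) holds when all treatment flags are 1.

Consider a cheapest extension of some $a_V$. *If $v\in R\setminus C$ fails, then $a_{\ell(v)}=0$.* Otherwise, switch $a_{\ell(v)}$ to 0. This lowers the digit of $v$. It can raise only the digits of $\ell(v)$ and of vertices of $R$ with the level of $\ell(v)$, all of which have lower priority than $v$. So the cost would decrease.

Suppose now that $\phi_c=1$ on $C=R_0$. We show by induction that $\phi_v=1$ on every $R_k$. If this holds on $R_{k-1}$, then all hidden vertices of level below $k$ have flag 1. Hence no vertex of $R$ of level $k$ fails. Go backwards along a directed path from such a vertex to $R_{k-1}$. Each vertex met has a child in $R$ whose rule equals 1. So its flag is 1, and since it does not fail, its own rule equals 1.

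For $k=m$ we obtain $\phi_t=1$, a contradiction. Thus (B) holds, and Lemmas 3 and 4 show that the effect is not identifiable in $\mathcal P_{irr}$. □

*Proof of Theorem 2, necessity:* Put $R=sp(C)$ and $W=hd(R)$, and suppose $W$ meets $T$. We need a plain system.

*Case 1: $R$ meets $T$.* Use the preceding rules with $m=1$, and set all multipliers to 1. Condition (A) is unchanged. The vertices of the chosen path descend from $h(C)$. If none of them fails and $\phi_c=1$ on $C$, then going backwards along the path gives $\phi_t=1$. This is impossible, so (B) holds.

*Case 2: $R$ avoids $T$.* For $v\in W\setminus R$, choose a child $\pi(v)\in W$, and let $\nu(v)$ be the next vertex on a shortest chain from $v$ to $R$ inside $W$. Store a bit $r_v$ in the flag of a common hidden parent of $v$ and $\nu(v)$. Observed flags are single bits. For $v\in W$, define, modulo 2,

$$\Delta_v=[v\notin R]\,r_v+\sum_{\nu(w)=v}r_w+\sum_{\pi(w)=v}a_w .$$

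Choose $t\in W\cap T$ whose $\pi$-path to $R$ contains no other treatment. Let $v_0$ be the vertex at which this path enters $R$. The rules are as follows.

- For $v\in W\setminus R$, $\phi_v=\Delta_v$.
- For $v\in R$, $\phi_v=1$ iff $\Delta_v=[v=v_0]$ and all parents of $v$ in $R$ have flag 1.
- Every other rule, including those of the hidden vertices, is constantly zero.

Give highest priority to $W\setminus R$.

Set $a_t=1$ and all other treatment flags to 0. If no other vertex fails, the flags on $W\setminus R$ equal 1 exactly along the path from $t$. Hence $\Delta_v=[v=v_0]$ on $R$, and (A) follows.

Given any $a_V$, we can choose the bits $r_v$, in order of decreasing chain distance from $R$, so that no vertex of $W\setminus R$ fails. So none fails in the cheapest extension. Each $r_v$ occurs twice in $\sum_{v\in W}\Delta_v$, and therefore

$$\sum_{v\in W}\Delta_v=\sum_{w\in W\setminus R}a_w=\sum_{w\in W\setminus R}\Delta_w .$$

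Thus $\sum_{v\in R}\Delta_v=0$, and some $v\in R$ has $\phi_v=0$. Follow a directed path inside $R$ from $v$ to its first vertex $c\in C$. Either a vertex before $c$ fails, or the value 0 propagates and $\phi_c=0$. All vertices of $R\setminus C$ descend from $h(C)$, so (B) holds. □

## 6 Limits of strictly positive networks

In $\mathcal P_{lim}$, every identification formula that is a polynomial in observed conditional probabilities remains valid by continuity. This restores the two effects of Example 1(b).

By compactness, identifiability in $\mathcal P_{lim}$ can be expressed without zero probabilities. It means that, over strictly positive networks with any given bound on the ranges, the effect is a uniformly continuous function of the observed part.

**Theorem 3** *Given $G$, $T$ and $Y$, it is NP-hard to decide whether the effect is identifiable in $\mathcal P_{lim}$. This holds even when $Y$ is a single vertex and the effect is identifiable for strictly positive distributions.*

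*Proof:* **A cut problem.** Let $\Gamma$ be a loopless multigraph with distinguished nodes $\sigma,\tau$, whose links are partitioned into pairs $\{e_i,e_i'\}$. A *good cut* is a set $\Lambda$ of nodes that contains $\sigma$ but not $\tau$, and whose boundary contains at most one link of each pair.

Deciding whether a good cut exists is NP-hard, by reduction from 3-SAT. Read membership in $\Lambda$ as truth. A pair then requires that at least one of its links join nodes with equal truth values. For each Boolean variable, take nodes $l,\bar l$ and pairs $\{l\sigma,\bar l\sigma\}$ and $\{l\tau,\bar l\tau\}$. These force opposite values. For each clause $l_1\vee l_2\vee l_3$, take a new node $w$ and pairs $\{l_1\sigma,w\sigma\}$ and $\{wl_2,wl_3\}$. A suitable value for $w$ exists exactly when the clause is true.

**The graph.** The observed vertices of $G$ are the nodes and links of $\Gamma$, one vertex $t_i$ for each pair, and $z,f,y$. The arrows among them are

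$$n\to z\ \ \text{for each node }n,\qquad z\to f\to y,\qquad e\to y\ \ \text{for each link }e,\qquad t_i\to e_i .$$

There is a separate hidden parent for each of the couples $\{\sigma,y\}$, $\{\tau,f\}$ and $\{t_i,e_i'\}$, and for each couple formed by a link and one of its ends. Let $T$ consist of $f$ and all the $t_i$, and let $Y=\{y\}$.

The districts of $D$ are $\{y\}$ and the single links. We have $Q[e_i]=P(x_{e_i}|x_{t_i})$ and $Q[e_i']=P(x_{e_i'})$. For a positive distribution, divide the observed joint distribution by the conditional probability of $z$ given the nodes, and sum over the nodes. The result is $Q[y]$ times a positive factor not involving $x_y$. So the effect is identifiable under positivity. We show that it is identifiable in $\mathcal P_{lim}$ iff a good cut exists.

**A good cut gives identifiability.** Let $\partial$ be the boundary of a good cut $\Lambda$. Let $L$ consist of $\Lambda$, the links with both ends in $\Lambda$, and those $t_i$ for which $e_i'$ is such a link. Put

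$$M=V\setminus(L\cup\partial\cup\{z,y\}),\qquad L_0=(L\setminus\Lambda)\cup\{t_1,t_2,\dots\}.$$

For a positive network $p$, define

$$\mu(x)=\sum_{x_\Lambda}p(x_\Lambda|x_{L_0})\;p(x_\partial,x_y|x_{V\setminus(\partial\cup\{y\})}).$$

We have $p(x_E)=Q[E]$ whenever $E\cup U$ is ancestral. By (Q2), the two factors in the sum are therefore

$$\frac{Q[L]}{Q[L\setminus\Lambda]}\qquad\text{and}\qquad\frac{Q[L\cup\partial\cup M\cup\{y\}]}{Q[L]\,Q[M]} .$$

The only child of a node is $z$. Summing over $x_\Lambda$ by (Q3), and then using (Q2), gives

$$\mu=Q[y]\,\bar\mu,\qquad\text{where}\quad \bar\mu=\sum_{x_y}\mu=\frac{Q[\partial\cup M]}{Q[M]}.\tag{8}$$

Let $x'$ range over the assignments that differ from $x$ only at nodes outside $\Lambda$ and at those $t_i$ with $e'_i\in\partial$. These changes leave $Q[y]$ fixed. They also leave $Q[e_i]$ fixed for $e_i\in\partial$, because the cut is good.

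Sum the numerator and denominator of $\bar\mu$ over the nodes outside $\Lambda$. By (Q3) and (Q2), the ratio of the two sums is

$$\prod_{e_i\in\partial}Q[e_i]\ \prod_{e_i'\in\partial}p(x_{e_i'}|x'_{t_i}).$$

A ratio of sums does not exceed the largest ratio of their terms. Also, $p(x_{e_i'}|x'_{t_i})\ge p(x_{e_i'})$ for some $x'_{t_i}$. Hence

$$\max_{x'}\bar\mu(x')\ \ge\ \prod_{e\in\partial}Q[e](x).\tag{9}$$

Both (8) and (9) pass to the limit, and $\mu$ and $\bar\mu$ are polynomials in observed conditional probabilities. Whenever $\prod_eQ[e](x)>0$, some $x'$ has $\bar\mu(x')>0$, and then $Q[y](x)=\mu(x')/\bar\mu(x')$. The other terms of (4) vanish. So the effect is identifiable.

**Without a good cut, identifiability fails.** In this case, any selection of one link from each pair contains a path from $\sigma$ to $\tau$. Otherwise the component of $\sigma$ under the selected links would be a good cut.

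Let the hidden parent of $\{\sigma,y\}$ be a bit $\xi$, equal to 1 with probability $\theta\in(0,1)$. For each simple path $\gamma$ from $\sigma$ to $\tau$, store independent fair bits in the hidden parent of $\{\tau,f\}$ and in the hidden parent of each node–link couple along $\gamma$. Starting with $\xi$, these bits form a sequence in which each node or link of $\gamma$ sees two consecutive terms. Call the sum of these two terms modulo 2 its *$\gamma$-difference*.

The hidden parent of $\{t_i,e_i'\}$ is a fair bit $j_i$. The observed variables behave as follows.

- Each node equals the vector of its differences, and $t_i=j_i$.
- The link $e_i$ is *open* if $t_i=0$, and $e_i'$ is open if $j_i=1$. A link that is not open is a fair bit. An open link equals 0, unless it fails and equals 1.
- The vertex $z$ copies the values of all nodes, unless it fails and takes another value.
- The vertex $f$ equals 0, unless it fails and equals 1.
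- The vertex $y$ equals $\xi$ if $f$ and all links equal 1. Otherwise it is a fair bit.

Variables left without content are fair bits. Each failure has probability $\varepsilon^k$, where the exponent $k$ is a power of two. We use a different exponent for each of the following: a link together with its vector of differences; a value of $z$ together with a different vector of node values; a value of the parents of $f$.

Every observed atom has positive probability. Mixing all tables with uniform ones, with weight a sufficiently high power of $\varepsilon$, makes the network strictly positive. It changes neither the leading terms of the observed atoms nor the limits of the tables. We thus obtain $P^\theta\in\mathcal P_{lim}$, and may compute with the unmixed tables.

After all treatments are set to 1, all links equal 1 with a positive probability that does not depend on $\theta$. So the effect on $y$ depends on $\theta$. We show that the observed part does not.

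Exactly one link of each pair is open, so $x_V$ determines which links fail. Call $x_V$ *revealing* if $f$ fails and all links of some path $\gamma$ fail.

Suppose $x_V$ is not revealing. Then $f$ and the links cannot all equal 1, since the open links contain a path. So $y$ ignores $\xi$. Flip $\xi$ and, along each $\gamma$, flip all bits up to and including the one at the near end of the first link that does not fail. If every link of $\gamma$ fails, then $f$ does not fail, and we flip all bits of $\gamma$.

This is a bijection between the hidden configurations with $\xi=0$ and those with $\xi=1$. It preserves the node values and the exponent of every failure. Hence the leading term of the probability of $x_V$ does not depend on $\theta$.

Suppose $x_V$ is revealing. The total exponent of a compatible configuration is a sum of distinct powers of two, so it determines the failures and their data. It therefore shows that the atom is revealing. It also determines the node values, the differences of the failing links, and the bits stored in the hidden parent of $f$. Summing along a path whose links all fail then determines $\xi$.

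Consequently, an observed zero-layer either has no revealing atom, or consists of revealing atoms whose leading terms all come from the same value of $\xi$. The layers do not depend on $\theta$, and changing $\theta$ multiplies all leading coefficients in a layer by one common factor. The observed part is unchanged. □

**Observation 2** *The last construction also applies when $\sigma=\tau$ and there are no links. Then $G$ is the napkin graph [11], namely $\sigma\to z\to f\to y$ with hidden parents for $\{\sigma,f\}$ and $\{\sigma,y\}$. The effect of $f$ on $y$ is identifiable under positivity, but not in $\mathcal P_{lim}$.*

## 7 Conclusions

Conditioning on null events can replace positivity only in part, and the notion of independence decides how far. For asymmetric I-maps, the identifiable effects are described exactly by closures under irrelevance, and by hedges over spans when the zero-layers also respect the graph. Both criteria take polynomial time. For limits of positive networks, no polynomial-time criterion exists unless P = NP.

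Three questions remain open. The first is the exact criterion for cs-independence on graphs where the two conditions of Corollary 1 differ. The second is an upper bound on the complexity of the problem in Theorem 3. The third is the extension to l-graphs with logical constraints among the variables.
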